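# Search Process and the Fastest Distributed Sequences

Claude

*Autonomous unpublished manuscript*

*Abstract* — **A distributed sequence consists of $n$ pilot symbols separated by any number of unspecified positions. This paper determines how small the expected number $T$ of tests needed to find it in independent $L$-ary data can be. For equiprobable data and all $L,n\ge2$, the infimum of $T$ has integer part $L^n-t_L(n)$, where $t_L(n)\approx(1-1/L)n^2/2$ is the Turán number. A bifix-free sequence is optimal for $L=2$, but none is optimal when $L\ge6$ and $n\ge5$. For arbitrary symbol probabilities, any sliding test that reads at most $n$ symbols and succeeds with probability $\mu>0$ has $T\ge1/\mu-(1-1/L)n^2/2$. For equiprobable data and fixed $L$, the quadratic term is asymptotically exact for $M$ sequences with $e$ tolerated errors, provided that $(e+1)\log 2M=o(n)$.**

## I. Introduction

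A frame synchronizer slides a window of length $N$ along random $L$-ary data and tests each position until a predefined sequence appears. Nielsen [1] expressed the expected number $T$ of tests through the bifixes of that sequence. Bajic, Stefanovic and Vukobratovic [2] treated sets of sequences in non-equiprobable data. If $\mu$ is the probability that one test succeeds, their Eqs. (18) and (22) give

$$T\ge \frac1\mu-(N-1),\tag{1}$$

with equality for cross-bifix-free sets. They point to pilot placement, to the distributed sequences of [3], and to "soft" bifix indicators as directions for further work. The search for a given distributed sequence was studied in [4].

Eq. (1) raises a question. Spreading $n$ pilots over a longer window does not change $\mu$, but it lowers the right-hand side without limit. *How many tests, relative to $1/\mu$, can $n$ pilots actually save?*

The closest earlier work concerns bifix-free distributed sequences, also called unbordered partial words, which save exactly $N-1$ tests. In the binary case their greatest length is $\lfloor n^2/4\rfloor+1$ [3, 5]. In general $N-1\le(1-1/L)n^2/2$, while the constructions reported in [5, 6] reach about $n^2/4$ for $L=3$ and $n^2/3$ for $L\ge4$. These results do not cover sequences with bifixes, whose length is unbounded. At the opposite extreme, when all pilots are equal, the contiguous placement is known to be the slowest [7].

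It is shown here that the largest saving is about $(1-1/L)n^2/2$, and in equiprobable data it is determined to within less than one test. For each $L\ge3$ it exceeds the saving of the constructions just mentioned by a constant factor as $n$ grows. For $L\ge6$ and $n\ge5$, no bifix-free sequence achieves it.

Section II gives the notation and two general relations. Section III treats one sequence, and Section IV treats $M$ sequences and tolerated errors. Each theorem is stated at the end of the derivation that proves it.

## II. Conflict Spectrum and Soft Indicators

The **stream** $x=(x_0,x_1,\dots)$ consists of independent symbols from $\{X_1,\dots,X_L\}$, $L\ge2$, with $\Pr\{x_t=X_a\}=p_a>0$.

A **sequence** $P_i$ of length $N$ prescribes a symbol $P_i(u)$ at each position $u$ of a set $U_i\subseteq\{0,\dots,N-1\}$. These are its **pilots**, and the other positions are written $*$. Let $A_k^i$ be the event that $x_{k+u}=P_i(u)$ for all $u\in U_i$, and let $r_i$ be its probability. In a search for $P_1,\dots,P_M$, test $k$ succeeds on the event $A_k=\bigcup_iA_k^i$.

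A shift $d\ge1$ is a **conflict** from $P_i$ to $P_j$ if $A_0^i\cap A_d^j=\emptyset$. Equivalently,

$$d=u-v\quad\text{for some }u\in U_i,\ v\in U_j\text{ with }P_i(u)\ne P_j(v).\tag{2}$$

The conflicts form a set $D_{ij}$ of size $g_{ij}$. They correspond to the zero entries of the cross-bifix spectrum of [2].

For a single sequence the subscripts are dropped, and $0$ and $N-1$ are taken to be pilot positions. The sequence is **bifix-free** if $D=\{1,\dots,N-1\}$. For example, the ternary sequence $0*12*1$ has $D=\{1,2,3,5\}$. It is not bifix-free, since its prefix $0*$ is compatible with its suffix $*1$.

The following parameters are used throughout:

- $\mu=\Pr\{A_0\}$ is the success probability of one test, denoted $\Pr\{1\}$ in [2].
- $\tau_d=\min\{k\ge1:A_{d+k}\text{ occurs}\}$ is the wait after test $d$, and $\tau=\tau_0$ is the duration of the search.
- $T=E\{\tau\}$ is the expected duration. It is finite, because tests $N$ positions apart are independent.
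- $\eta_d=\Pr\{A_0\cap A_d\}/\mu^2$ is the **soft indicator** of shift $d$, and $H=\sum_{d=1}^{N-1}\eta_d$. This is a normalized probability of overlapping, as suggested in [2].

The first general relation is Kac's formula [8]. By stationarity, $\Pr\{A_0,\ \tau>k\}=\Pr\{\tau>k\}-\Pr\{\tau>k+1\}$. Summing over $k\ge0$ and shifting by $d$ gives

$$E\{\tau_d\mathbf 1_{A_d}\}=1.\tag{3}$$

The second relation bounds $T$ from above. Let $F_k=\{\tau>k-N\}$. This event is independent of $x_k,x_{k+1},\dots$, and $\sum_{k\ge1}\Pr\{F_k\}=T+N-1$. On $F_k\cap A_k$, either $\tau=k$, or $\tau=k-d$ with $1\le d<\min(k,N)$. The latter implies $F_{k-d}\cap A_{k-d}\cap A_k$. Therefore

$$\mu\Pr\{F_k\}\le\Pr\{\tau=k\}+\mu^2\sum_{1\le d<\min(k,N)}\eta_d\Pr\{F_{k-d}\}.$$

Summation over $k$ yields $\mu(T+N-1)(1-\mu H)\le1$. If $\mu H<1$, this can be rearranged as

$$T\le\frac1\mu+\sum_{d=1}^{N-1}(\eta_d-1)+\frac{\mu H^2}{1-\mu H}.\tag{4}$$

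## III. In Quest for the Fastest Sequence

### A. One conflict saves at most one test

Let $P$ be a single sequence of probability $r=\mu$. Form a stream $x'$ from $x$ by overwriting $x_u$ with $P(u)$ for every $u\in U$. This coupling is familiar from Poisson approximation [9]. The stream $x'$ has the law of $x$ conditioned on $A_0$, so Eq. (3) gives $E\{\tau(x')\}=1/r$.

Let $\kappa\ge1$ be the first test outside $D$ that succeeds in $x$. Since $\kappa$ is not a conflict, this test also succeeds in $x'$. All earlier successes of $x$ lie in $D$, and the waits after them add up to $\kappa-\tau$. With all quantities on the right evaluated on $x$,

$$\tau(x')\ \le\ \kappa\ =\ \tau+\sum_{d\in D,\ d<\kappa}\tau_d\mathbf 1_{A_d}\ \le\ \tau+\sum_{d\in D}\tau_d\mathbf 1_{A_d}.\tag{5}$$

Taking expectations and using Eq. (3) gives $1/r\le T+g$. Equality holds exactly when both inequalities in Eq. (5) are equalities almost surely.

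The second inequality is strict exactly when a success at some positive $c\notin D$ is followed by a success at some $d\in D$. For given $c<d$, this has positive probability if and only if $d-c\notin D$. It is therefore an equality almost surely if and only if no conflict is the sum of two positive non-conflicts.

For the first inequality, suppose that every distance between two pilots is a conflict. Tests outside $D$ then read no overwritten position, and tests in $D$ fail in $x'$. Hence $\tau(x')=\kappa$.

Suppose instead that some $c\notin D$ is a distance between two pilots. Impose the conditions

- $x_t\ne P(0)$ for $1\le t<c$;
- $x_{c+u}=P(u)$ for $u\in U$ with $c+u\notin U$;
- $x_{c+u}\ne P(u)$ for $u\in U$ with $c+u\in U$.

They concern distinct positions, so they hold with positive probability. Under them, tests $1,\dots,c$ fail in $x$, while test $c$ succeeds in $x'$. Then $\tau(x')<\kappa$. This proves:

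**Theorem 1.** *For arbitrary positive symbol probabilities, a sequence with probability $r$ and $g$ conflicts satisfies*

$$T\ge\frac1r-g.\tag{6}$$

*Equality holds if and only if every distance between two pilots is a conflict and the positive non-conflicts are closed under addition.*

The last condition says that $D$ is the gap set of a numerical semigroup. Bifix-free sequences give the simplest case, but not the only one. For $0*12*1$ the non-conflicts are $4,6,7,8,\dots$, so $T=81-4=77$ in equiprobable ternary data.

### B. Placement of the pilots

Suppose that $J\ge2$ different symbols are used. Number them so that $X_a$ occurs $n_a\ge1$ times, $a=1,\dots,J$. By Eq. (2), each pair of unequal pilots creates one conflict, not necessarily a new one. Hence

$$g\le G=\sum_{a<a'}n_an_{a'}.\tag{7}$$

This is the count behind the length bound in [5, 6]. To come close to $1/r-G$, a sequence with two properties will be built:

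- (i) different pairs of unequal pilots have different distances;
- (ii) every distance between equal pilots is also a distance between unequal pilots.

The starting point $Q_2$ is the standard binary bifix-free design, cf. [3, 5]. It has $X_1$ at positions $0,\dots,n_1-1$ and $X_2$ at positions $n_1,2n_1,\dots,n_2n_1$. Its length is $N_2=n_1n_2+1$. Its unequal pairs realize each of the distances $1,\dots,n_1n_2$ once, so (i) and (ii) hold.

With exponents denoting repetition, the other symbols are appended by the rule

$$Q_j=Q_{j-1}\left(*^{N_{j-1}-1}X_j\right)^{n_j},\qquad N_j=(n_j+1)N_{j-1},\qquad j=3,\dots,J.\tag{8}$$

The last pilot of $Q_{j-1}$ is at $z=N_{j-1}-1$. The new pilots are at $z+vN_{j-1}$, $1\le v\le n_j$. The distance from an old pilot $u$ to a new one is

$$vN_{j-1}+(z-u),\qquad 0\le z-u<N_{j-1}.$$

These distances are distinct and exceed all the old ones, so (i) is preserved. Two new pilots are at distance $vN_{j-1}$ with $1\le v<n_j$. This is also the distance from $z$ to the $v$-th new pilot, so (ii) is preserved.

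Consequently $Q_J$ has exactly $G$ conflicts, at which $\eta_d=0$. At every other shift the two tests read disjoint positions, so $\eta_d=1$. Eq. (4) now gives

$$T\le\frac1r-G+\frac{rH^2}{1-rH},\qquad H=N_J-1-G,\tag{9}$$

provided that $rH<1$. For $J=2$ the last term is zero. In general, with $n=\sum n_a$,

$$N_J\le\prod_a(n_a+1)\le(n+1)^L,\qquad r\le(\max_ap_a)^n.$$

For a fixed source, the last term of Eq. (9) is therefore exponentially small in $n$.

In equiprobable data, $r=L^{-n}$ for all choices of the counts. The number $G$ is largest when the $n$ pilots are divided among the $L$ symbols as evenly as possible. Its maximum is the Turán number

$$t_L(n)=\gamma n^2-\frac{\rho(L-\rho)}{2L}\ \ge\ \gamma n^2-\frac L8,\qquad \gamma=\frac12\Big(1-\frac1L\Big),\quad\rho=n\bmod L.\tag{10}$$

Take these even counts, in nonincreasing order. If $N_J^2\le L^n$, then $H(H+1)<L^n$. In that case Eq. (9) applies and its last term is below 1.

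For $L\ge4$ this condition follows from $N_J\le\prod(n_a+1)\le2^n$. For $L=3$ and $n=2,\dots,6$ the lengths are $2,4,6,10,15$, which satisfy it. From then on all counts are at least 2, so each further pilot multiplies the length by at most $3/2<\sqrt3$. For $L=2$, $H=0$. This proves:

**Theorem 2.** *(a) For arbitrary positive symbol probabilities, fix the number of pilots of each symbol, with at least two symbols present. The infimum of $T$ over all placements is $1/r-G+\varepsilon$ with $\varepsilon\ge0$. The term $\varepsilon$ is zero if exactly two symbols are present, and it is exponentially small in $n$ for a fixed source.*

*(b) For equiprobable data, $L\ge2$ and $n\ge2$, the infimum $T_{\min}$ over all sequences with $n$ pilots satisfies*

$$L^n-t_L(n)\ \le\ T_{\min}\ <\ L^n-t_L(n)+1.\tag{11}$$

*For $L=2$ it is attained and equals $2^n-\lfloor n^2/4\rfloor$.*

As a quaternary example with $n=8$, place the symbols $0,0,1,1,2,2,3,3$ at positions $0,1,2,4,9,14,29,44$. Then $G=24$, $H=20$, and $65512\le T<65512.007$. No sequence with eight pilots has $T<65512$.

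### C. Comparison with bifix-free sequences

In a bifix-free sequence with $n\ge2$ pilots, every integer $d$ with $|d|<N$ is a difference of two pilot positions. As observed in [6], the argument of Rédei and Rényi [10] then limits the length. It is repeated here to obtain explicit constants.

Among the $n^2$ ordered pairs of pilots, select one for each such $d$, and bound the cosine of every other pair by 1. For $\theta=3\pi/(2N-1)$,

$$0\le\Big|\sum_{u\in U}\exp(\mathrm iu\theta)\Big|^2\le n^2-(2N-1)+\sum_{|d|<N}\cos d\theta .$$

The last sum equals $-1/\sin(\theta/2)$, which is at most $-2(2N-1)/(3\pi)$. Hence $2N-1\le n^2/(1+2/(3\pi))<0.825\,n^2$, that is,

$$N-1<0.4125\,n^2-\tfrac12.\tag{12}$$

For $L\ge6$, Eq. (10) gives $t_L(n)\ge t_6(n)\ge5n^2/12-3/4$. Therefore

$$t_L(n)-(N-1)>\frac{n^2}{240}-\frac14.\tag{13}$$

The right-hand side is positive for $n\ge8$. For $n=5,6,7$, Eq. (12) gives $N-1\le9,14,19$, whereas $t_6(n)=10,15,20$. So $N-1\le t_L(n)-1$ for all $n\ge5$. A bifix-free sequence has $T=L^n-(N-1)$, and comparison with Eq. (11) proves:

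**Theorem 3.** *For equiprobable data with $L\ge6$ and $n\ge5$, every bifix-free sequence with $n$ pilots has a strictly larger $T$ than the sequence (8) with even counts. Its excess over $T_{\min}$ is greater than $n^2/240-5/4$.*

## IV. Sets of Sequences and Tolerated Errors

### A. The lower bound

Let $P_1,\dots,P_M$ have at most $n$ pilots each. Their pilot positions may differ, and several of them may match at the same test. Put

$$s_i=E\{\tau\mathbf 1_{A_0^i}\},\qquad s=\sum_is_i.$$

Eq. (3) shows that $s\ge1$.

Let $x'$ be obtained by overwriting the positions $U_i$ with $P_i$, so that $E\{\tau(x')\}=s_i/r_i$. Let $\kappa\ge1$ be the first test that succeeds in both streams. If a test $d<\kappa$ finds $P_j$ in $x$, the overwriting has destroyed that occurrence, so $d\in D_{ij}$. As in Eq. (5),

$$\tau(x')\le\kappa\le\tau+\sum_j\sum_{d\in D_{ij}}\tau_d\mathbf 1_{A_d^j}.$$

Taking expectations gives $s_i/r_i\le T+\sum_jg_{ij}s_j$. Multiplying by $s_i$, summing, and applying the Cauchy–Schwarz inequality yields

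$$\frac{s^2}{\sum_ir_i}\le\sum_i\frac{s_i^2}{r_i}\le sT+\sum_{i,j}g_{ij}s_is_j.\tag{14}$$

A single $g_{ij}$ can be as large as $n^2$, but the quadratic form obeys a better bound. Let $P_i$ contain the symbol $X_a$ exactly $n_{ia}$ times. By Eq. (2), a pair of unequal pilots $(u,v)\in U_i\times U_j$ contributes to $D_{ij}$ only if $u>v$, and to $D_{ji}$ only if $u<v$. Hence, for all $i,j$, including $i=j$,

$$g_{ij}+g_{ji}\le\sum_{a\ne a'}n_{ia}n_{ja'}.$$

Put $\omega_a=\sum_is_in_{ia}$, so that $\sum_a\omega_a\le ns$. Then

$$\sum_{i,j}g_{ij}s_is_j\le\frac12\Big[\Big(\sum_a\omega_a\Big)^2-\sum_a\omega_a^2\Big]\le\gamma\Big(\sum_a\omega_a\Big)^2\le\gamma n^2s^2.\tag{15}$$

Eqs. (14) and (15) give $T\ge s\,(1/\sum r_i-\gamma n^2)$. If the bracket is positive, the factor $s\ge1$ may be dropped. Otherwise the bound below is trivial.

**Theorem 4.** *For arbitrary positive symbol probabilities, a search for any finite list of sequences with at most $n$ pilots each satisfies*

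$$T\ge\frac1{r_1+\dots+r_M}-\Big(1-\frac1L\Big)\frac{n^2}2.\tag{16}$$

The subtracted term depends on neither $M$ nor $N$. In particular, consider any fixed deterministic test with $\mu>0$ that reads at most $n$ symbols of its window, possibly choosing them adaptively. Its accepting outcomes are mutually exclusive sequences with at most $n$ pilots. Thus $\sum r_i=\mu$ and $T\ge1/\mu-\gamma n^2$.

### B. A matching construction

From here on the data are equiprobable, and each of the $M$ sequences has $n$ pilots. A test succeeds if one of the sequences is matched with at most $e$ pilot errors. Each sequence then accepts

$$V=\sum_{f=0}^e\binom nf(L-1)^f$$

pilot patterns. Theorem 4, applied to the list of all $MV$ patterns, gives $T\ge L^n/(MV)-\gamma n^2$.

The analysis of Section III.B does not carry over, because a single conflicting pair no longer excludes a shift at which many pilots agree. Such shifts will now be given more than $2e$ conflicting pairs. Put

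$$K=2e+1,\qquad m=\lceil\log_2M\rceil,\qquad B=K(m+1),$$

and assume that $n\ge20LB$.

**Headers.** Choose $\Lambda=2^\nu-1$ with $B\le2^{\nu-1}<2B$. A binary maximal-length shift-register sequence of period $\Lambda$ differs from each of its nontrivial cyclic shifts in $2^{\nu-1}$ places per period [11]. Such sequences were used to separate a synchronization word from its shifts in [12]. The binary header of $P_i$ consists of three parts, in this order:

1. $B$ ones;
2. two periods of a fixed maximal-length sequence of period $\Lambda$;
3. an address, made of the $m$ binary digits of $i-1$, each repeated $K$ times.

The address has length $B-K$, and the whole header has length $\ell<10B$.

Divide $n$ as evenly as possible into $n_1,\dots,n_L$, so that $n_a\ge20B>2\ell$. For a given $a$, let $w_i$ be the header of $P_i$ followed by zeros up to length $n_a$. Block $a$ of $P_i$ is obtained from $w_i$ by writing $X_a$ for 0 and $X_{a+1}$ for 1, where $X_{L+1}=X_1$.

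For all $i,j$ and $1\le y<n_a$,

$$\#\{q:\ 0\le q<n_a-y,\ \ w_i(q+y)\ne w_j(q)\}\ \ge\ \min(K,\,n_a-y).\tag{17}$$

There are three cases.

- If $y<B$, then $y<\Lambda$. Letting $q$ run over the first shift-register period gives $2^{\nu-1}\ge K$ mismatches.
- If $B\le y<\ell$, follow each chain $q,q+y,q+2y,\dots$, $0\le q<B$, up to its first term outside the header. That term is below $2\ell$. The $B$ chains are disjoint, so at least $K$ of them avoid the address. On such a chain $w_i=w_j$, the first value is 1 and the last is 0. Each of them therefore contains a mismatch.
- If $y\ge\ell$, every $q<\min(B,n_a-y)$ has $w_j(q)=1$ and $w_i(q+y)=0$.

**Positions.** Put $b=\lceil n/L\rceil$, $\delta_a=1+(a-1)b$ and $\Delta=Lb^2$. In all $M$ sequences, block $a$ occupies the positions

$$(2^a-2)\Delta+q\,\delta_a,\qquad 0\le q<n_a.\tag{18}$$

Distances inside a block are below $\Delta$. Since $Lb\le1.05\,n$, the length satisfies $LN\le2^LL\Delta\le2^{L+1}n^2$.

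For $a\ne a'$ and $|y|,|y'|<b$, the equation $y\delta_a=y'\delta_{a'}$ forces $y=y'=0$. Indeed, $y$ and $y'$ have the same sign and are congruent modulo $b$, so they are equal, while $\delta_a\ne\delta_{a'}$. Consequently, different blocks have no internal distance in common, and all distances between two given blocks are distinct.

The distances between blocks $a<a'$ differ from $(2^{a'}-2^a)\Delta$ by less than $\Delta$. These centres are distinct positive even multiples of $\Delta$. So each of the $t_L(n)$ pairs of pilots from different blocks has a distance shared with no other pair.

**Soft indicators.** Different sequences differ in at least $K>2e$ pilots. Their acceptance events at one test are therefore disjoint, and $\mu=MV/L^n$. It follows that $\eta_d$ is the average over $i,j$ of

$$\eta_d^{ij}=(L^n/V)^2\Pr\{\text{test }0\text{ accepts }P_i\text{ and test }d\text{ accepts }P_j\}.$$

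Suppose that the two tests share $o$ positions, and that $P_i$ and $P_j$ prescribe different symbols at $c$ of them. Let $Y,Y'$ be independent and uniform among the patterns accepted by $P_i$ and $P_j$, respectively. The two tests read $2n-o$ symbols, so

$$\eta_d^{ij}=L^o\Pr\{Y\text{ and }Y'\text{ agree on the shared positions}\}.$$

Agreement requires an error in $Y$ or in $Y'$ at each of the $c$ places. By symmetry, a uniform accepted pattern has errors at $f$ given places with probability at most $(e/n)^f$. A union bound over the $2^c$ ways of assigning the errors gives

$$\eta_d^{ij}\le L^o(2e/n)^c,\qquad\text{and}\qquad\eta_d^{ij}=0\ \text{ if }c\ge K,\tag{19}$$

with $0^0=1$. The shifts are now of three kinds.

- If $d$ is not a distance between pilots, then $\eta_d=1$.
- If $d$ is a distance inside a block, Eq. (17) gives $c\ge K$ or $c=o$. Since $2eL\le n$, Eq. (19) gives $\eta_d\le1$.
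- If $d$ is one of the $t_L(n)$ distances between blocks, then $o=1$ and $\eta_d\le L$. If neither pilot is in a header, then $c=1$ and $\eta_d\le2eL/n$. At most $L\ell n\le10LBn$ pairs involve a header.

Adding these estimates, and using $t_L(n)\le n^2/2$,

$$\sum_{d=1}^{N-1}(\eta_d-1)\le-t_L(n)+eLn+10L^2Bn.\tag{20}$$

**Remainder.** The assumption $n\ge20LB$ implies $n\ge40$, $2L\le n/10$, $e\le n/80$ and $M\le2^{n/40}$. The binary entropy of $1/80$ is below $0.1$, so $V\le2^{n/10}L^{n/80}$ and $\mu\le2^{-0.85n}$. Also $H\le LN$. Both $\mu H$ and $\mu H^2$ are therefore at most

$$\mu(LN)^2\le4n^4\,2^{-0.75n}<0.01.$$

The last term of Eq. (4) is thus below 1. Inserting Eqs. (20) and (10) into Eq. (4), and noting that $eLn+L/8+1\le L^2Bn$, proves:

**Theorem 5.** *Let the data be equiprobable, $L\ge2$, $M\ge1$, $e\ge0$, $B=(2e+1)(1+\lceil\log_2M\rceil)$ and $n\ge20LB$. Let $T_{\min}(M,e)$ be the infimum of $T$ over all sets of $M$ sequences with $n$ pilots each, when $e$ errors are tolerated. Then*

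$$0\ \le\ T_{\min}(M,e)-\left[\frac{L^n}{MV}-\Big(1-\frac1L\Big)\frac{n^2}2\right]\ \le\ 11L^2Bn.\tag{21}$$

*The upper bound is met by sequences with common pilot positions and length $N\le2^{L+1}n^2/L$.*

For fixed $L$ and $(e+1)\log2M=o(n)$, the right-hand side is $o(n^2)$. In this range the largest saving is asymptotically the same as for one sequence matched exactly.

## V. Concluding Remarks

For a fixed length and success probability, Eq. (1) shows that no sequence is found sooner than a bifix-free one. For a fixed number of pilots, the relevant quantity is the number of conflicts. Shifts at which no pilots meet cost only the remainder term of Eq. (9). Leaving such shifts free allows every pair of unequal pilots to create a conflict of its own.

The duration has been counted in tests, as in [2]. The savings are additive terms of order $n^2$ beside an exponentially large main term, as is the bifix-free saving $N-1$. If stream symbols are counted instead, the expected cost is $T+N-1$, and bifix-free sequences remain optimal.

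Three questions are not settled here. The first is when the lower bound in Eq. (11) is attained exactly for $L\ge3$; Theorem 1 reduces this to a question on numerical semigroups. The second is whether a bifix-free sequence can be optimal for large $n$ when $L=3,4,5$. The third is the largest saving when a fixed fraction of the pilots may be in error, where Theorem 4 still applies but Eq. (21) no longer identifies the constant.

## References

[1] P. T. Nielsen, "On the expected duration of a search for a fixed pattern in random data," *IEEE Trans. Inf. Theory*, vol. 19, pp. 702–704, 1973.

[2] D. Bajic, C. Stefanovic and D. Vukobratovic, "Search process and probabilistic bifix approach," arXiv:cs/0508099, 2005.

[3] A. J. de Lind van Wijngaarden and T. J. Willink, "Frame synchronization using distributed sequences," *IEEE Trans. Commun.*, vol. 48, pp. 2127–2138, 2000.

[4] D. Bajic and J. Stojanovic, "Distributed sequences and search process," *Proc. IEEE ICC*, Paris, 2004.

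[5] F. Blanchet-Sadri, E. Allen, C. Byrum and R. Mercaş, "How many holes can an unbordered partial word contain?" *Proc. LATA*, pp. 176–187, 2009.

[6] A. Saarela and A. Vanhatalo, "A connection between unbordered partial words and sparse rulers," arXiv:2408.16335, 2024.

[7] U. Keich, M. Li, B. Ma and J. Tromp, "On spaced seeds for similarity search," *Discrete Appl. Math.*, vol. 138, pp. 253–263, 2004.

[8] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, pp. 1002–1010, 1947.

[9] A. D. Barbour, L. Holst and S. Janson, *Poisson Approximation*, Oxford University Press, 1992.

[10] L. Rédei and A. Rényi, "On the representation of the numbers 1, 2, …, n by means of differences," *Mat. Sbornik*, vol. 24(66), pp. 385–389, 1949.

[11] S. W. Golomb, *Shift Register Sequences*, Holden-Day, 1967.

[12] V. Chandar, A. Tchamkerten and G. Wornell, "Optimal sequential frame synchronization," arXiv:0708.2911, 2007.
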